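\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EA}{\mathcal{EA}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Objective Multi-Armed Bandits Without Set Cover:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-objective multi-armed bandit (MO-MAB), a learner should cover every Pareto-optimal arm while pulling only arms close to the Pareto front. Davoodi and Maghsudi measure these goals by coverage-regret and cumulative adjustment-regret. For $n$ arms and $T$ rounds, they state a bound of $O(T^{2/3}(n\log T)^{1/3})$ in exponential time, with an extra factor $\log n$ in polynomial time. We prove the smaller bound for a single polynomial-time algorithm, using only Hoeffding's inequality, the triangle inequality and counting. The algorithm has to differ from theirs: their proof has a gap, and their algorithm has linear worst-case regret. We also prove the extension to efficient Pareto-optimal arms for each fixed instance, and show that no algorithm achieves it uniformly over instances.
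\end{abstract}

\section{Introduction}

When the rewards of a bandit are vectors, there is usually no single best arm, and the natural target is the set $\A^*$ of Pareto-optimal (PO) arms. Davoodi and Maghsudi \cite{DM} let the learner pull a set of arms in each round and charge it in two ways. \emph{Coverage-regret} grows when some PO arm is not nearly matched, in all objectives, by a pulled arm. \emph{Cumulative adjustment-regret} grows when a pulled arm does not nearly match any PO arm.

Their main result \cite[Theorems 1 and 3]{DM} is that a two-phase algorithm keeps these quantities within $O(R_0)$ and $O(|\A^*|R_0)$, respectively, where
\[
R_0=T^{2/3}(n\log T)^{1/3}.
\]
Their argument solves a minimum set cover problem, bounds the size of the cover, and uses a case analysis to show that its members are close to PO arms. To run in polynomial time, it also invokes the approximation theorem for greedy set cover and loses a factor $\log n$.

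We replace covering by packing. The arms that might dominate a given arm always include a PO arm. So an arm that nearly matches all of them is safe to pull, and at most $|\A^*|$ such sets can be disjoint. The contributions are as follows.

\begin{itemize}
\item We prove both bounds with regret $23R_0$, on every instance and in polynomial time (Theorems~\ref{cov} and~\ref{adj}). The proof needs one short lemma and nothing about set cover.
\item We show that the original algorithm satisfies the adjustment bound only beyond an instance-dependent horizon (Section~\ref{old}). A uniform bound therefore requires a change of algorithm.
\item We recover convergence and the extension to efficient Pareto-optimal (EPO) arms (Theorems~\ref{conv} and~\ref{epo}). Our EPO adjustment bound needs an instance-dependent horizon, and Theorem~\ref{low} shows that this is unavoidable.
\end{itemize}

The proof of the main result does not depend on the last two items. All comments on \cite{DM} refer to its arXiv version; we have not seen the text of the journal version.

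\section{Related Work}

Drugan and Now\'e \cite{DN} introduced Pareto regret, which charges an arm the amount needed to make it undominated. Xu and Klabjan \cite{XK} extended it to adversarial rewards. Gutowski et al.\ \cite{G} evaluate sets of arms by hypervolume instead.

Auer et al.\ \cite{Auer} and Kone et al.\ \cite{Kone} identify approximate Pareto sets and covers, and we borrow the quantity $M(a,b)$ from this line of work. An arm is nearly optimal there if a small increase makes it undominated. Adjustment-regret asks for more. With two arms of means $(1,\frac12)$ and $(0,\frac12)$, the second is nearly optimal in that sense, yet its adjustment cost is $1$.

The closest work is \cite{DM}, from which we take the regret definitions, the two-phase design and the coverage argument. The clean-event method is standard \cite{Sl}. Bounding a solution by a maximal family of disjoint neighborhoods goes back to the $k$-center algorithm of Hochbaum and Shmoys \cite{HS}. Our witnesses relax the center-capturing vertices of Panigrahy and Vishwanathan \cite{PV}. The ingredient we add is Lemma~\ref{comb}, which finds an arm with a witness near every arm.

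\section{Analysis of the Set-Cover Algorithm}\label{old}

The algorithm of \cite{DM} pulls every arm $T'=(T/n)^{2/3}(2\log T)^{1/3}$ times, forms empirical means $\bar\mu$, and sets $r=\sqrt{2\log T/T'}$. Write $\succeq$ for coordinatewise inequality, and add scalars to vectors coordinatewise. Say that $b$ \emph{covers} $a$ if $\bar\mu(b)+2r\succeq\bar\mu(a)$. The algorithm discards $a$ if $\bar\mu(a')\succeq\bar\mu(a)+2r$ for some $a'$. It then commits to a minimum, or greedy, cover of the remaining arms.

The proof of \cite[Theorem 3]{DM} treats covering as transitive. It is not, and the conclusion can fail.

\begin{proposition}
For every large $T$, there is an instance with five arms and three objectives on which the minimum-cover algorithm has cumulative adjustment-regret at least $(T-T')/32$, however ties are broken.
\end{proposition}

\begin{proof}
Let $u=2r<\frac14$, and take the means
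\begin{gather*}
q=(1,\tfrac12,\tfrac12),\qquad
p_1=(\tfrac12,\tfrac12+u,\tfrac12),\qquad
p_2=(\tfrac12,\tfrac12,\tfrac12+u),\\
b_1=(0,\tfrac12+u,\tfrac12),\qquad
b_2=(0,\tfrac12,\tfrac12+u).
\end{gather*}
The PO arms $q,p_1,p_2$ are deterministic. Each pull of $b_i$ adds the noise $\pm(0,u/2,u/2)$ with an independent fair sign. With probability at least $1/16$, both average noises are positive. Assume this, and by symmetry let the noise of $b_1$ be at least that of $b_2$.

No arm is discarded, since the smaller of the last two coordinates lies in $[\frac12,\frac12+\frac u2]$ for every arm. Only $q$ covers $q$, and it also covers $p_1$ and $p_2$, but neither $b_i$. Arm $b_1$ covers both $b_1$ and $b_2$, whereas $p_1$ misses $b_2$ and $p_2$ misses $b_1$. So every minimum cover is $\{q,b_1\}$ or $\{q,b_2\}$. Each pull of $b_i$ costs at least $\frac12$, because of the first objective.
\end{proof}

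Adding a second copy of $q$ makes the greedy cover fail in the same way.

For a \emph{fixed} instance and large $T$, the claim of \cite{DM} does hold, for a simple reason. Suppose that all estimation errors are below $r$, which has probability at least $1-2/T$ by \eqref{hoeff} below. Suppose also that $4r$ is smaller than every positive difference of means in any objective. Then no PO arm is discarded, and covering coincides with weak domination of the true means. A minimum cover therefore consists of PO arms. So does a greedy cover, since a dominated arm with anything left to cover is beaten by a PO arm that dominates it. Both regrets then vanish after exploration, which costs at most $nT'=O(R_0)$.

\section{Multi-Objective Multi-Armed Bandits}

\subsection{Domination and Efficient Arms}

Let $\A$ be a set of $n$ arms. The rewards of arm $a$ are independent and identically distributed vectors in $[0,1]^D$ with mean $\mu(a)$. As in \cite{DM}, we assume $n,D\le T$. We also take $T\ge3$, so that $n\le R_0$. Put
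\[
M(a,b)=\max_{d\in[D]}\bigl(\mu_d(a)-\mu_d(b)\bigr).
\]
This is the amount that $b$ must gain to match $a$ in every objective. It satisfies $M(a,a)=0$ and the triangle inequality $M(a,c)\le M(a,b)+M(b,c)$. So does $\bar M$, defined in the same way from empirical means.

Arm $b$ \emph{weakly dominates} $a$ if $M(a,b)\le0$, and \emph{dominates} $a$ if also $\mu(b)\ne\mu(a)$. The undominated arms form the PO set $\A^*$, and we write $k=|\A^*|$. Every arm is weakly dominated by a PO arm. A PO arm is \emph{efficient} if its mean is not weakly dominated by a convex combination of the means of the other PO arms. These arms form the EPO set $\EA$.

\subsection{Definition of Regret}

In round $t$, the learner pulls a nonempty set $A^t\subseteq\A$ and observes the rewards of its arms. Following \cite{DM}, it has \emph{regret $R$} if two conditions hold.

\paragraph{1. Coverage-regret.} For every $p\in\A^*$, there are arms $a^t\in A^t$ with
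\[
\E\sum_{t=1}^T\bigl(\mu_d(p)-\mu_d(a^t)\bigr)\le R\qquad\text{for all }d\in[D].
\]

\paragraph{2. Cumulative adjustment-regret.} Let $g(b)=\min_{p\in\A^*}M(p,b)\in[0,1]$ be the least increase that makes $b$ weakly dominate a PO arm. Then
\[
\E\sum_{t=1}^T\sum_{b\in A^t}g(b)\le|\A^*|\,R.
\]

Regret for EPO arms is defined by replacing $\A^*$ with $\EA$ throughout.

\section{A Simple Packing Algorithm}

The algorithm uses a fixed tolerance $\eps$ and a shrinking confidence width $\delta$. The \emph{possible dominators} of an arm $a$ form the set
\[
U(a)=\{c\in\A:\bar M(a,c)\le\delta\},
\]
which contains $a$. An arm $b$ is a \emph{witness} for $a$ if $\bar M(c,b)\le\eps$ for all $c\in U(a)$.

\begin{algorithm}[H]
\caption{MO-MAB by packing}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eps=6R_0/T$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Pull all arms, update $\bar\mu$, and set $\delta=\sqrt{8\log T/t}$
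\STATE Scan the arms that have a witness, keeping $a$ if $U(a)$ is disjoint from $U(a')$ for every $a'$ kept earlier in this scan
\STATE Let $B$ consist of one witness for each kept arm
\IF{$\delta\le\eps$ and every arm $x$ has some $b\in B$ with $\bar M(x,b)\le2\eps$}
\STATE Pull $B$ in all remaining rounds and \textbf{return} $B$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Complexity.} An exploration round takes $O(n^2D+n^3)$ time. The algorithm does not need to know $k$.

\medskip
\textbf{The clean event.} Draw all rewards in advance. Let $C$ be the event that, for every arm, objective and $t\le T$, the average of the first $t$ rewards differs from its mean by less than $\sqrt{2\log T/t}$. By Hoeffding's inequality \cite{H}, a deviation of at least $s$ has probability at most $2e^{-2ts^2}$. Hence
\begin{equation}\label{hoeff}
\Pr[\overline C]\le 2nDT\cdot T^{-4}\le 2/T.
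\end{equation}
Thus $\overline C$ contributes at most $2$ to the coverage-regret and at most $2n$ to the adjustment-regret.

On $C$, we have $|\bar M-M|\le\delta$ in every exploration round. So \emph{every set $U(a)$ contains a PO arm}, namely any that weakly dominates $a$. The kept arms have witnesses and disjoint sets $U(a)$, which gives
\begin{equation}\label{safe}
|B|\le k\qquad\text{and}\qquad g(b)\le\eps+\delta\quad\text{for all }b\in B.
\end{equation}

\textbf{Stopping.} The test in Step 6 succeeds whenever $\delta\le\eps$ and
\begin{equation}\label{near}
\text{for every arm $x$, some arm $a$ with a witness has }\bar M(x,a)\le\eps-\delta.
\end{equation}
Indeed, $U(a)$ shares an arm $c$ with $U(a')$ for some kept $a'$, possibly $a$ itself. The witness $b\in B$ of $a'$ then satisfies $\bar M(x,b)\le\bar M(x,a)+\bar M(a,c)+\bar M(c,b)\le2\eps$.

\begin{theorem}\label{cov}
The coverage-regret of Algorithm~\ref{alg} is at most $20R_0$.
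\end{theorem}

\begin{proof}
Given $p\in\A^*$, take $a^t=p$ during exploration. Afterwards, take an arm $b\in B$ with $\bar M(p,b)\le2\eps$. On $C$ we have $M(p,b)\le3\eps$, so the regret in each objective is at most $3\eps T+2\le20R_0$.
\end{proof}

\begin{theorem}\label{conv}
Fix an instance whose PO arms have distinct means. For all large $T$, on the event $C$, Algorithm~\ref{alg} returns $B=\A^*$ after at most $2R_0$ exploratory pulls. In particular, $\Pr[B=\A^*]\to1$.
\end{theorem}

Distinct means are also needed in \cite{DM}, since a minimum cover keeps only one of two identical arms. Theorems~\ref{cov} and~\ref{adj} do not assume them.

\begin{proof}
Let $\gamma>0$ be the minimum of $M(p,b)$ over $p\in\A^*$ and $b\ne p$. Take $T$ so large that $3\eps<\gamma$ and $t_1=\lceil32\log T/\eps^2\rceil\le T$. If exploration reaches round $t_1$, then $\delta\le\eps/2$. Each PO arm $p$ then has $U(p)=\{p\}$ and is its own witness. Since every $U(x)$ contains a PO arm, \eqref{near} holds. So exploration ends after at most $nt_1\le2R_0$ pulls.

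Every PO arm $p$ now has $M(p,b)\le3\eps<\gamma$ for some $b\in B$, which forces $p\in B$. By \eqref{safe}, $B=\A^*$.
\end{proof}

To bound the exploration time on every instance, we use the following lemma.

\begin{lemma}\label{comb}
If every $U(a)$ contains a PO arm and $6\sqrt k\,\delta\le\eps$, then \eqref{near} holds.
\end{lemma}

\begin{proof}
Suppose that \eqref{near} fails for $x$, and let $m=\lfloor\sqrt k\rfloor$. We will find $(m+1)^2>k$ distinct PO arms.

Call a move from $a$ to $a'$ a \emph{step} if $\bar M(a,a')\le2\delta$. From an arm $a$ with no witness, we can \emph{step away} from any arm $b$: choose $c\in U(a)$ with $\bar M(c,b)>\eps$, and move to a PO arm $a'\in U(c)$. Then $\bar M(a',b)>\eps-\delta\ge(6m-1)\delta$. By the triangle inequality, reaching $b$ from $a'$ takes at least $3m$ steps.

Starting from a PO arm $x_{0,0}\in U(x)$, fill an array $(x_{i,j})_{0\le i,j\le m}$ row by row:
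\begin{itemize}
\item from $x_{i,j}$, step away from $x_{i,j}$ itself to get $x_{i,j+1}$;
\item from $x_{i,0}$, step away from the end $x_{i,m}$ of its row to get $x_{i+1,0}$.
\end{itemize}
Each of these steps starts at an arm $a=x_{i,j}$ with $i+j<2m$. Thus $\bar M(x,a)\le(4m-1)\delta\le\eps-\delta$, so $a$ has no witness and the step exists.

No row repeats an arm, or we would return to that arm in fewer than $m$ steps after stepping away from it. No row $i'$ meets an earlier row $i$ either. Otherwise we could go from $x_{i+1,0}$ down to $x_{i',0}$, along row $i'$ to the common arm, and along row $i$ to $x_{i,m}$, in at most $(m-1)+m+m<3m$ steps. So all entries are distinct, a contradiction.
\end{proof}

\begin{theorem}\label{adj}
The cumulative adjustment-regret of Algorithm~\ref{alg} is at most $23kR_0$. Hence the algorithm has regret $23\,T^{2/3}(n\log T)^{1/3}$ on every instance.
\end{theorem}

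\begin{proof}
Assume $C$. By Lemma~\ref{comb}, exploration ends once $6\sqrt k\,\delta\le\eps$, so it lasts at most $\lceil288k\log T/\eps^2\rceil$ rounds. Each costs at most $n$, for a total of at most $8kR_0+n$. By \eqref{safe}, each later round costs at most $2k\eps$, for a total of at most $12kR_0$. Adding $2n$ for $\overline C$ gives $20kR_0+3n\le23kR_0$.
\end{proof}

This completes the proof of the main result.

\medskip
For EPO arms, we prune $B$ before committing to it, as in \cite{DM}, but with a margin. Call $Q\subseteq B$ \emph{sufficient} if, for every $b\in B$, some convex combination $y$ of the empirical means of $Q$ satisfies $y+\delta\succeq\bar\mu(b)$. This can be checked by linear programming. Delete arms one at a time to reach an inclusion-minimal sufficient set $B'$, and pull $B'$ in place of $B$.

\begin{theorem}\label{epo}
The pruned algorithm has coverage-regret at most $32R_0$ on every instance. For a fixed instance whose PO arms have distinct means, and all large $T$, it returns $\EA$ with probability at least $1-2/T$, and its cumulative adjustment-regret for EPO arms is at most $4R_0$.
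\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{cov}, replace $b$ by an arm of $B'$ drawn with the weights of its combination $y$. On $C$, this loses at most $2\delta\le2\eps$ more per round in expectation. The coverage-regret is therefore at most $5\eps T+2\le32R_0$.

Now fix the instance, take $T$ large and assume $C$, so that $B=\A^*$. Say that $Q\subseteq\A^*$ \emph{spans} if every PO mean is weakly dominated by a convex combination of the true means of $Q$. A spanning set is sufficient, and a sufficient set spans up to an error of $2\eps$. By compactness, each of the finitely many nonspanning sets fails by a positive margin. So the two notions agree for large $T$, and $B'$ is a minimal spanning set.

By definition, every spanning set contains $\EA$. Suppose that $q\in B'$ is not efficient. Weakly dominate $\mu(q)$ by a combination of other PO means, and each of those by a combination from $B'$. None of the latter is $\mu(q)$ alone, since $q$ weakly dominates no other PO arm. Hence $\lambda\mu(q)+(1-\lambda)y\succeq\mu(q)$ for some $\lambda<1$ and some combination $y$ from $B'\setminus\{q\}$. Then $y\succeq\mu(q)$, contradicting minimality.

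Thus $B'=\EA$, and exploitation costs nothing. Exploration costs at most $2R_0$ by Theorem~\ref{conv}, and $\overline C$ adds at most $2n\le2R_0$.
\end{proof}

The dependence of the horizon on the instance cannot be removed.

\begin{theorem}\label{low}
If an algorithm with horizon $T$ has regret $R$ for EPO arms on every instance with $n=4$ and $D=2$, then $R\ge T^{3/4}/120$.
\end{theorem}

\begin{proof}
We use the standard two-point method \cite[Chapter 2]{Sl}. Let $H=T^{-1/4}/16$ and $v(s,h)=(\frac12+s+h,\frac12-s+h)$. In instance $\sigma\in\{+,-\}$, the arms $u_\pm$ and $b_\pm$ have independent Bernoulli coordinates with means
\[
\mu(u_\pm)=v(\pm\tfrac14,0),\qquad
\mu(b_\sigma)=v(\sigma H,H),\qquad
\mu(b_{-\sigma})=v(-\sigma H,H-8H^2).
\]
The arms $u_+,u_-,b_\sigma$ are efficient, since each uniquely maximizes a coordinate or the sum of the coordinates. The arm $b_{-\sigma}$ is not: at $s=-\sigma H$, the segment from $u_{-\sigma}$ to $b_\sigma$ has $h=H\frac{1-4H}{1+4H}\ge H-8H^2$. This arm trails each efficient arm by at least $2H$ in some coordinate, so each of its pulls costs at least $2H$.

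The instances differ by $8H^2$ in four Bernoulli parameters, all in $[\frac38,\frac58]$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence between the full reward tables is at most $4T\cdot5\cdot64H^4<\frac1{50}$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $\frac1{10}$.

Let $N_\pm\le T$ count the pulls of $b_\pm$. In instance $+$, averaging the coverage condition for $b_+$ over the two objectives gives $R\ge H(T-\E_+[N_++N_-])$. If $R\ge HT/2$, we are done. Otherwise $\E_+[N_++N_-]\ge T/2$, and so $\E_+N_-+\E_-N_+\ge T/2-T/10$. In one of the instances, the inefficient arm is thus pulled at least $T/5$ times in expectation. The adjustment condition gives $3R\ge2HT/5$, which is the claim.
\end{proof}

\section{Conclusion}

The regret bound $O(T^{2/3}(n\log T)^{1/3})$ stated by Davoodi and Maghsudi for PO arms is attainable on every instance and in polynomial time. Witnesses keep each committed arm close to a PO arm, and disjointness keeps their number at most $k$. The counting lemma shows that accuracy of order $\eps/\sqrt k$ is enough to stop, and the allowance $kR$ pays for that accuracy. For EPO arms, the same rate holds eventually on each fixed instance with distinct PO means, while the worst-case regret is at least of order $T^{3/4}$. We do not determine the exact worst-case rate for EPO arms.

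\end{document}
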